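# Better-Reply Dynamics with Bounded Recall: A Forced Cycle

Claude

*Autonomous unpublished manuscript*

A decision maker repeatedly faces Nature and chooses only among actions that would have improved his payoff over the last $m$ periods. Zapechelnyuk (2008) proved that no such rule guarantees small regret, however large $m$ is. We give a short proof of this theorem. In the same game, one periodic sequence of states leaves the decision maker exactly one admissible action in every period, so that a single induction determines the whole play. The proof applies to every length of recall and improves the original constants.

*Key words:* better-reply dynamics; regret; bounded recall; universal consistency

*MSC subject classification:* Primary: 91A35, 91A20; secondary: 91A26

## 1. Introduction

A decision maker, called *Agent*, picks an action in each period without knowing the state that Nature picks in that period. His *regret* for an action is the amount by which constant use of that action would have raised his average payoff. A *better-reply rule* uses only actions with positive regret whenever such actions exist. If averages are taken over the entire past, some better-reply rules make all regrets vanish against every behavior of Nature (Hart and Mas-Colell [4]). This guarantee goes back to Hannan [3] and is known as *universal consistency* (Fudenberg and Levine [2]).

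Now let averages be taken over the last $m$ periods only. Limited memory does not in itself prevent good performance: Lehrer and Solan [6] construct almost regret-free strategies with bounded recall. Rules that respond to a moving average fare worse (Saran and Serrano [7], Schneider and Vodrahalli [8]). Our subject is the following theorem of Zapechelnyuk [9].

*In some games, better-reply rules with bounded recall stay bounded away from universal consistency as the length of recall grows.*

The proof in [9] takes a $2\times 3$ game and lets Nature follow fictitious play with $m$-recall. The play then moves around a cycle, but the cycle passes through periods in which Agent has no regret and may act as he likes. His choices there alter the later phases. The proof must therefore track three possible forms of a phase, check case by case that they reproduce one another, and estimate the regret over cycles of variable length.

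We keep the game and the general shape of the cycle from [9]. Our contribution is a timing of Nature's moves under which Agent never has a choice. The idea is clearest for odd $m=2k+1$. Action U is right in state L, and action D is right in state M. Suppose that Agent has just played D for $m$ periods, being wrong $k$ times and then right $k+1$ times in the sense of Nature, that is, facing M $k$ times and then L $k+1$ times. Nature now plays L $k$ times and then M $k+1$ times. Whatever part of the old block Agent still remembers has a majority of L, so he regrets not having played U. The unfinished new block never has a majority of M, so he has no regret for D. He must therefore play U for $m$ periods, and he ends in the mirror image of his starting position. Halfway through, his regret is $(k+1)/m>1/2$.

This argument already proves the theorem. In §4 we write it out for all $m$. We also use a coin toss at a random date to obtain the quantitative statement of [9], with $1/4$ in place of $1/32$ and from an arbitrary initial history.

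## 2. Preliminaries

The model and definitions are those of [9]. Let $A$ and $\Omega$ be finite sets of actions and states, and let $u\colon A\times\Omega\to\mathbb R$ be Agent's payoff function. A history is a sequence $h_t=((a_1,\omega_1),\dots,(a_t,\omega_t))$. Behavior rules $p$ of Agent and $q$ of Nature map histories to $\Delta(A)$ and $\Delta(\Omega)$, respectively. Given $h_t$, the action $a_{t+1}$ and the state $\omega_{t+1}$ are drawn independently from $p(h_t)$ and $q(h_t)$. We write $\Pr_{(p,q,h_{t_0})}$ for the law of the play that follows an initial history $h_{t_0}$.

Fix a length of recall $m\ge1$. For $t\ge m$, the *window* at $t$ is the play in periods $t-m+1,\dots,t$, and the *regret for action $a$* is

$$R_t^m(a)=\Big[\frac1m\sum_{\tau=t-m+1}^{t}\big(u(a,\omega_\tau)-u(a_\tau,\omega_\tau)\big)\Big]^+,$$

where $[x]^+=\max\{x,0\}$. For $t<m$, the average is taken over all $t$ periods.

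**Definition 2.1.** Rule $p$ is a *better-reply rule with $m$-recall* if, after every history $h_t$ with $\max_a R_t^m(a)>0$, it assigns probability zero to each action $a$ with $R_t^m(a)=0$.

Nothing else is assumed about $p$. In particular, it need not be stationary.

**Definition 2.2.** Rule $p$ with $m$-recall is *$\varepsilon$-universally consistent* if for every $q$ and every $h_{t_0}$ there is a $T$ such that

$$\Pr_{(p,q,h_{t_0})}\Big[\max_{a\in A}R_t^m(a)<\varepsilon\Big]>1-\varepsilon\qquad\text{for all }t\ge T.$$

**Definition 2.3.** A family $(p^1,p^2,\dots)$, where $p^m$ is a better-reply rule with $m$-recall, is *asymptotically universally consistent* if, for each $\varepsilon>0$, the rule $p^m$ is $\varepsilon$-universally consistent for all sufficiently large $m$.

## 3. Bounded recall and prior results

The results in this section are given for comparison, and our proofs use none of them.

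Zapechelnyuk [9, Theorem 5.1] shows that no asymptotically universally consistent family exists in the game $\Gamma$ of Table 1 below. He also states the following quantitative form. For $m=10,14,18,\dots$ and every better-reply rule $p$ with $m$-recall, there are $q$, $h_{t_0}$, and $T$ such that

$$\Pr_{(p,q,h_{t_0})}\Big[\max_{a}R_t^m(a)\ge\tfrac1{32}\Big]\ge\tfrac1{32}\qquad\text{for all }t\ge T.\tag{1}$$

The closest later result that we know is due to Schneider and Vodrahalli [8]. They consider *mean-based* algorithms, which give little weight to any action whose total payoff over the window is far below that of another action. They construct a fixed payoff sequence with four phases on which every such algorithm has average regret at least $1/18-o(1)$ over the whole horizon.

That result does not cover all the rules of Definition 2.1. For example, suppose that a window in $\Gamma$ consists of $m-1$ pairs (D, L) and one pair (U, M). Both regrets are then positive, so a better-reply rule may play D with certainty although U is far ahead.

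Two devices used below do appear in [8]: a sequence of states that ignores Agent's actions, and a run of neutral states that clears his memory. Blum and Dutz [1] likewise use runs as long as the memory to steer a follow-the-leader opponent.

## 4. A negative result

Let $\Gamma$ be the game of [9] shown in Table 1. Agent chooses the row and receives the first payoff. Nature's payoffs are needed only in Remark 1.

**Table 1.** The game $\Gamma$.

| | L | M | R |
|---|---|---|---|
| **U** | $1,\,0$ | $0,\,1$ | $1,\,\frac34$ |
| **D** | $0,\,1$ | $1,\,0$ | $1,\,\frac34$ |

**Theorem 4.1.** *In $\Gamma$, no family of better-reply rules is asymptotically universally consistent. More precisely, the following hold for every $m\ge1$.*

(i) *No better-reply rule with $m$-recall is $\varepsilon$-universally consistent for any $\varepsilon\le\frac12$.*

(ii) *For every $t_0$, Nature has a rule $q$ such that, for every better-reply rule $p$ with $m$-recall and every initial history $h_{t_0}$,*

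$$\Pr_{(p,q,h_{t_0})}\Big[\max_{a}R_t^m(a)\ge\tfrac14\Big]\ge\tfrac14\qquad\text{for all }t\ge t_0+3m.\tag{2}$$

Let $N_t(a,\omega)$ be the number of occurrences of $(a,\omega)$ in the window at $t$. Table 1 gives

$$mR_t^m(\mathrm U)=[N_t(\mathrm D,\mathrm L)-N_t(\mathrm D,\mathrm M)]^+,\qquad mR_t^m(\mathrm D)=[N_t(\mathrm U,\mathrm M)-N_t(\mathrm U,\mathrm L)]^+.\tag{3}$$

The game is unchanged by the *mirror symmetry* that swaps U with D and L with M.

Write $m=2k+r+1$ with integers $k,r\ge0$. Define two blocks of length $m$, mirror images of each other, where exponents denote repetition:

$$B_{\mathrm U}=(\mathrm U,\mathrm L)^k\,(\mathrm U,\mathrm R)^r\,(\mathrm U,\mathrm M)^{k+1},\qquad B_{\mathrm D}=(\mathrm D,\mathrm M)^k\,(\mathrm D,\mathrm R)^r\,(\mathrm D,\mathrm L)^{k+1}.$$

The first lemma says that Nature can force either block to follow the other.

**Lemma 4.1.** *Suppose that the window at $t$ is $B_{\mathrm D}$, and that Nature plays the states of $B_{\mathrm U}$ in the next $m$ periods. Then every better-reply rule plays* U *in all these periods, so the window at $t+m$ is $B_{\mathrm U}$. Moreover,*

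$$\max_aR_{t+j}^m(a)=\frac{\min\{j+1,\;k+1,\;m-j\}}{m},\qquad j=0,\dots,m-1.\tag{4}$$

*The mirror statement also holds.*

See §A.1 for the proof.

Part (i) follows at once. Choose $r\in\{0,1\}$, so that $k+1\ge m/2$. Take $B_{\mathrm D}$ as the initial history, and let Nature play the states of $B_{\mathrm U},B_{\mathrm D},B_{\mathrm U},\dots$ By Lemma 4.1, the two blocks alternate forever. By (4) with $j=k$, in each of the periods $m+k,\,2m+k,\,3m+k,\dots$ the largest regret equals $(k+1)/m\ge\frac12$ with probability one. This proves (i), and with it the first assertion of the theorem.

For part (ii), keep $r\in\{0,1\}$ and let Nature start the cycle at a random date. It draws $s$ uniformly from $\{t_0+m,\dots,t_0+2m-1\}$ and plays R in periods $t_0+1,\dots,s-1$. In period $s$ it tosses a fair coin between L and M. After L it plays the states of $B_{\mathrm U},B_{\mathrm D},B_{\mathrm U},\dots$, and after M those of $B_{\mathrm D},B_{\mathrm U},B_{\mathrm D},\dots$ This defines a behavior rule $q$: if the coin has not been tossed before period $t_0+m+i$, where $0\le i<m$, it is tossed in that period with probability $1/(m-i)$.

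**Lemma 4.2.** *This rule $q$ satisfies* (2) *for every better-reply rule $p$ with $m$-recall and every $h_{t_0}$.*

See §A.2 for the proof. Lemma 4.2 is part (ii), and so Theorem 4.1 is established.

**Remark 1.** As in [9, Remark 1], the failure persists when Nature must itself use a better-reply rule with $m$-recall. Let $m\ge8$ and choose $r\in\{5,6\}$, so that $k\ge1$. Nature receives the same sequence of payoffs in both blocks. Its total payoff in every window of the cycle is therefore $V=k+1+\frac34r$.

Constant play of R would have earned $\frac34m=V+\frac14(2k-1)>V$. Whenever L is due, the window contains at least $k+r$ plays of D, so constant play of L would have earned at least $k+r>V$. The same holds for M by symmetry. Thus Nature always has positive regret for the state that it is about to play. Following the cycle, and using fictitious play at all other histories, is then a better-reply rule. Against it, Agent's regret reaches $(k+1)/m\ge\frac12-\frac5{2m}$ in every block.

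**Remark 2.** A Nature that observes Agent's actions can reach the cycle with probability one from any initial history. It plays R for $m-1$ periods, tosses the coin, and repeats this until the toss produces (D, L) or (U, M). Each attempt succeeds with conditional probability $\frac12$, and §A.2 shows that one success starts the cycle. This parallels [9, Lemma 5.3], which concerns fictitious play by Nature and requires Agent to mix fully when he has no regret. Here no such requirement is needed.

## 5. Concluding remarks

**1.** The simplification comes from a shift of one period. The basic form of a phase in [9] is $(\mathrm D,\mathrm L)^k(\mathrm U,\mathrm L)^{k+1}$, whereas ours is $(\mathrm D,\mathrm L)^{k+1}(\mathrm U,\mathrm L)^k$. With our timing, the regret for U becomes positive in the very period in which the regret for D vanishes. Exactly one regret is positive at all times, so the play never branches. Our Nature does not follow fictitious play, which the theorem does not require, and we make no claim about that particular process.

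**2.** The random date in Lemma 4.2 is what gives a bound in *every* late period. If both players are deterministic, our cycle has small regrets at predictable dates. The same is true of the cycle in [9], which passes through periods without regret (see [9, §A.1, Case 1]). An estimate of long-run frequencies, as in [9, §A.2], thus gives a bound for infinitely many $t$, which suffices for the impossibility result. Part (ii) gives (1) as stated, for all large $t$.

**3.** It is remarked in [9, §6] that the impossibility also holds for the weak notion of better reply of Hart and Mas-Colell [5]. This too has a short proof. Let $X$ and $Y$ be the two differences in (3) before positive parts are taken. Under the weak notion, U is compulsory whenever $X\ge0>Y$.

Let $m\ge2$ and $n=\lfloor m/2\rfloor$, and let Nature repeat the sequence $\mathrm R^m\mathrm L^n\mathrm M^n$. Suppose that, in some repetition, Agent plays U in $i$ of the $n$ periods with state L. At the end of those periods his regret for U is $(n-i)/m$. By induction, $X=n-i\ge0>Y$ before each of the next $i$ periods, so he plays U against M at least $i$ times. Hence, $m-n$ periods after the last M, his regret for D is at least $i/m$.

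One of these two regrets is at least $n/(2m)\ge\frac16$. Each repetition therefore supplies a date at which the largest regret is at least $\frac16$ with probability at least $\frac12$. This rules out $\frac16$-universal consistency.

## Appendix A

### A.1. Proof of Lemma 4.1

Let $0\le j\le m-1$, and assume that Agent has played U in periods $t+1,\dots,t+j$. For $j=0$ this assumption is vacuous. The window at $t+j$ consists of the last $m-j$ entries of $B_{\mathrm D}$, followed by the first $j$ entries of $B_{\mathrm U}$.

Among the last $m-j$ entries of $B_{\mathrm D}$, the pairs (D, L) outnumber the pairs (D, M). The excess is $j+1$ if $j\le k$, it is $k+1$ if $k\le j\le k+r$, and it is $m-j$ if $j\ge k+r$. Among the first $j$ entries of $B_{\mathrm U}$, the pairs (U, M) do not outnumber the pairs (U, L), because all $k$ pairs (U, L) come first and the last (U, M) is missing. By (3),

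$$mR_{t+j}^m(\mathrm U)=\min\{j+1,\,k+1,\,m-j\}>0,\qquad R_{t+j}^m(\mathrm D)=0.$$

So (4) holds, and Agent must play U in period $t+j+1$. This completes the induction. The mirror statement follows by symmetry. □

### A.2. Proof of Lemma 4.2

Condition on $s$, and let $E$ be the event that $(a_s,\omega_s)$ is (D, L) or (U, M). The coin is independent of $a_s$, so $E$ has conditional probability $\frac12$.

Suppose that $(a_s,\omega_s)=(\mathrm D,\mathrm L)$; the other case is its mirror image. Let $0\le j\le m-1$, and assume that Agent has played U in periods $s+1,\dots,s+j$. The window at $s+j$ consists of $m-1-j$ periods with state R, the pair (D, L), and the first $j$ entries of $B_{\mathrm U}$. By (3), the regret for U is $1/m$ and, as in §A.1, the regret for D is zero. So Agent plays U next. By induction, the window at $s+m$ is $B_{\mathrm U}$, and by Lemma 4.1 the blocks alternate from then on.

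Now fix $t\ge t_0+3m$, so that $t\ge s+m$ for every possible $s$. On $E$, the largest regret at $t$ is given by (4) with $j=(t-s)\bmod m$. Since $k+1\ge m/2$, this regret is below $\frac14$ only if $j+1<m/4$ or $m-j<m/4$. Each of these inequalities holds for fewer than $m/4$ values of $j$. As $s$ is uniform on $m$ consecutive integers, $j$ is uniform on $\{0,\dots,m-1\}$, so with probability at least $\frac12$ neither inequality holds. Since $E$ has probability $\frac12$ given each $s$, the probability in (2) is at least $\frac12\cdot\frac12=\frac14$. □

## References

[1] Blum, A., M. Dutz. 2024. Winning without observing payoffs: Exploiting behavioral biases to win nearly every round. arXiv:2404.00150.

[2] Fudenberg, D., D. Levine. 1995. Consistency and cautious fictitious play. *J. Econom. Dynam. Control* **19**(5–7) 1065–1089.

[3] Hannan, J. 1957. Approximation to Bayes risk in repeated play. M. Dresher, A. W. Tucker, P. Wolfe, eds. *Contributions to the Theory of Games*, Vol. 3. Princeton University Press, Princeton, NJ, 97–139.

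[4] Hart, S., A. Mas-Colell. 2000. A simple adaptive procedure leading to correlated equilibrium. *Econometrica* **68**(5) 1127–1150.

[5] Hart, S., A. Mas-Colell. 2001. A general class of adaptive strategies. *J. Econom. Theory* **98**(1) 26–54.

[6] Lehrer, E., E. Solan. 2009. Approachability with bounded memory. *Games Econom. Behav.* **66**(2) 995–1004.

[7] Saran, R., R. Serrano. 2012. Regret matching with finite memory. *Dynam. Games Appl.* **2**(1) 160–175.

[8] Schneider, J., K. Vodrahalli. 2024. Online learning with bounded recall. *Proc. 41st Internat. Conf. Machine Learn.* arXiv:2205.14519.

[9] Zapechelnyuk, A. 2008. Better-reply dynamics with bounded recall. *Math. Oper. Res.* **33**(4) 869–879.
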